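# Pseudo-abelian entropy functions and adhesive extensions

Claude

*Autonomous unpublished manuscript*

*Abstract*— Chan proved that entropy functions of abelian groups are closed under adhesive extension, and introduced pseudo-abelian random variables as a group-free generalization. We ask whether the pseudo-abelian class is also closed, and which classes of finite random variables are. The first answer is negative, even for closed cones. The counterexample consists of thirteen subgroups of a group of order 1024, and it also separates the cone of permutable subgroups from that of normal subgroups. The second answer is a trichotomy. If private parts may be subtracted, a nontrivial class closed under conditionally independent copying generates the coverage cone, or a pseudo-abelian cone containing all linear rank functions of some characteristic, or the whole closed entropy cone. For four or five variables, exactly three cones occur.

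## I. INTRODUCTION

Outer bounds for a class of network codes or secret sharing schemes come from the inequalities that its entropy functions obey. Many such inequalities are found by adjoining auxiliary variables. An *adhesive extension* adjoins a conditionally independent copy [2], [3]. A *join extension* adjoins a variable carrying exactly the mutual information of two others [4], [5].

Chan [1] showed that both extensions can be performed within abelian groups. He also isolated a property that suffices for Ingleton's inequality, namely that certain mutual informations are carried by common parts, and called it *pseudo-abelian*. His adhesive extension theorem covers all entropy functions and the abelian ones, but not this intermediate class. Is it closed under adhesive extension? More generally, which classes are?

Normal subgroups also admit join extensions [6], as do globally permuting subgroups [7]. Recently, Khazaei [8] separated the closed cones of abelian groups and of normal subgroups, using sixteen variables. Our first result takes the next step. We give thirteen subgroups, generating a lattice of pairwise permutable subgroups, whose entropy function is outside the closed cone of normal subgroups. Over one of its variables, this function has no adhesive extension in the closed pseudo-abelian cone.

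Our second result treats every class of finite random variables that is closed under copying. If one member fails to be pseudo-abelian, the class generates all entropy functions up to private parts. Otherwise it generates either the coverage functions alone, or at least all linear rank functions of some characteristic. A similar dividing line is known for the complexity of partition functions [9] and for secure computation [10]. Matveev and Romashchenko [11] detect it for a pair by using arbitrary auxiliary variables, whereas we allow only copies.

Section II introduces the cones and the variables that copying makes available. Section III gives the separation, and Section IV the trichotomy. The appendix shows that no fixed number of copies decides which case holds.

## II. COMMON INFORMATION, COPIES AND ENTROPIES

All random variables take finitely many values, and logarithms are binary. Let $\mathsf N=\{1,\dots,n\}$, and let $\overline\Gamma_n^*$ be the closure of the set of entropy functions on $\mathsf N$. Let $\mathbf u_j(\alpha)$ be $1$ if $j\in\alpha$ and $0$ otherwise. As in [1], private parts are removed by
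$$\triangle\mathbf g=\mathbf g-\sum_{j\in\mathsf N}\big(\mathbf g(\mathsf N)-\mathbf g(\mathsf N\setminus j)\big)\mathbf u_j .$$
This map is linear and idempotent, annihilates every $\mathbf u_j$, and preserves $\overline\Gamma_n^*$ [12]. A linear inequality $\ell\ge0$ is *balanced* if $\ell\circ\triangle=\ell$. Ingleton's inequality is balanced, and it fails on $\overline\Gamma_4^*$ [4].

Write $X\le Y$ if $X$ is a function of $Y$, and identify variables that determine each other. Then $X\vee Y=(X,Y)$ is the least upper bound of $X$ and $Y$. Their greatest lower bound is the Gács–Körner common part $X*Y$.

**Definition 1.** *$X$ and $Y$ commute if they are independent given $X*Y$, or equivalently if $H(X*Y)=I(X;Y)$.*

We use two elementary facts.

- (F1) If $V\le X$, $V\le Y$ and $X,Y$ are independent given $V$, then $V=X*Y$.
- (F2) If $X,Y$ commute and $(x,y),(x',y),(x',y')$ have positive probability, then so does $(x,y')$.

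A *system* is a finite family of jointly distributed variables. A *block* is a subfamily, possibly empty, regarded as one variable. The *lattice* of a system is generated by its blocks under $\vee$ and $*$.

**Definition 2.** *A system is pseudo-abelian [1] if any two disjoint blocks commute, and so do the $*$-products of any two disjoint nonempty subfamilies. It is fully pseudo-abelian if any two elements of its lattice commute.*

**Definition 3.** *The adhesive extension of a system $Y$ over a block $S$ is $(Y,Y')$, where $Y$ and $Y'$ are independent and identically distributed given $S$. A descendant of $Y$ is the result of zero or more such extensions. We call $Y$ stable if any two blocks of any descendant commute.*

There is a weaker notion for functions [1]. An adhesive extension of $\mathbf g$ over $\alpha$ is a polymatroid on two copies of $\mathsf N$ with three properties: both halves equal $\mathbf g$, the two versions of each $i\in\alpha$ determine each other, and the halves are independent given $\alpha$.

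Two procedures will be used repeatedly.

*Sampling.* For blocks $A,B$, extending over $A$ produces a sample from $P(B\mid A)$ that is independent of all earlier variables given $A$.

*Repeating.* Suppose $Y$ is a subfamily of $Y^+$. Any sequence of extensions of $Y$ can be carried out in $Y^+$ over the same blocks. By induction, the variables of the original construction keep their joint law with $Y$ and are independent of $Y^+$ given $Y$.

**Proposition 1.** *A system characterized by normal subgroups $G_i$ of a finite group $G$ is stable.*

**Proof:** The coset variables of subgroups $H,K$ have mutual information $\log(|G|/|HK|)$. Their common part is the coset variable of $\langle H,K\rangle$. Thus they commute exactly when $HK=KH$, which holds for normal subgroups.

As in the appendix of [1], the extension over $\alpha$ is characterized by the group $\{(x,y):xG_\alpha=yG_\alpha\}$, where $G_\alpha=\bigcap_{i\in\alpha}G_i$. Its subgroups are the preimages of the $G_i$ under the two projections, and these are again normal. ∎

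**Definition 4.** *Let $Z$ be a function of a system $Y$. A witness for $Z$ is a block $R$ of a descendant such that $R$ is independent of $Y$ given $Z$, and the laws $P(R\mid Z=z)$ are pairwise distinct. We call $Z$ observable if it has a witness, and visible if it has a witness $R\ge Z$.*

Blocks are visible. For blocks $A,B$, the random distribution $P(B\in\cdot\mid A)$ is observable, by sampling. By repeating, any number of witnesses can be made independent given $Y$. Hence tuples of observable functions are observable, and tuples of visible functions are visible.

**Lemma 1.** *Let $Y$ be stable. Any two visible functions of $Y$ commute, and their common part is visible. Every descendant of a family of visible functions is distributed as a family of visible functions of a descendant of $Y$.*

**Proof:** Take witnesses $R\ge Z$ and $R'\ge Z'$ that are independent given $Y$, and put $V=R*R'$. Then $H(V\mid Z)\le I(R;R'\mid Z)=0$, so $V\le Z$. Likewise $V\le Z'$.

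By stability, $R$ and $R'$ are independent given $V$, and hence so are $Z$ and $Z'$. By (F1), they commute and $V=Z*Z'$. Since $P(R'\mid R)=P(R'\mid V)$, a sample of $R'$ given $R$ is a witness that determines $V$.

To extend over a visible $Z$, extend over its witness $R\ge Z$. Since $P(Y\mid R)=P(Y\mid Z)$, this produces a copy $Y'$ of $Y$ over $Z$. Repeating the constructions of witnesses on $Y$ and on $Y'$ shows that their visible functions remain visible. The last assertion follows by induction. ∎

Let $\mathrm{Lin}^p_n$, $\mathrm{Nor}_n$, $\mathrm{St}_n$ and $\mathrm{PA}_n$ be the closed convex cones generated by the entropy functions of $\mathbb F_p$-linear, normal subgroup, stable and pseudo-abelian systems, respectively.

**Proposition 2.** *A stable system is fully pseudo-abelian, and every family drawn from its lattice is stable. In particular,*
$$\mathrm{Lin}^p_n\subseteq\mathrm{Nor}_n\subseteq\mathrm{St}_n\subseteq\mathrm{PA}_n .$$
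*Moreover, $\triangle\,\mathrm{St}_n\subseteq\mathrm{St}_n$, and every $\mathbf g\in\mathrm{St}_n$ has an adhesive extension in $\mathrm{St}_{2n}$ over every $\alpha$.*

**Proof:** The first assertions follow from Lemma 1 and Proposition 1. Replacing $X_j$ by $X_j*X_{\mathsf N\setminus j}$ subtracts $H(X_j\mid X_{\mathsf N\setminus j})\mathbf u_j$ from the entropy function. Doing this for each $j$ in turn realizes $\triangle$.

The conditions defining an adhesive extension are linear, and its values are at most $2\mathbf g(\mathsf N)$. Its existence therefore passes to nonnegative combinations and, by compactness, to limits. ∎

## III. PERMUTABLE AND NORMAL SUBGROUP CHARACTERIZATIONS

Jónsson [13] glued projective planes of different characteristics to obtain Arguesian lattices that embed in no normal subgroup lattice; see also [14]. For finite random variables, the glued parts need alphabets of equal size. We therefore use two different additions on four symbols, a device that also appears in the nonlinear network code of [15].

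### A. A group of order 1024

Let $t,a_1,a_2,b_1,b_2$ be independent and uniform on $\{0,1,2,3\}$, and put $b=(b_1,b_2)$. Write $+$ for addition modulo 4 and $\oplus$ for bitwise addition. Our thirteen variables are $T=t$ and, with $i=1,2$,
$$
\begin{array}{llll}
B_i=b_i, & C_i=t\oplus b_i, & S=t\oplus b_1\oplus b_2, & M=b_1\oplus b_2,\\
\hat B_i=(b,a_i), & \hat C_i=(b,t+a_i), & \hat S=(b,t+a_1+a_2), & \hat M=(b,a_1-a_2).
\end{array}
$$
Let $\mathbf g_0$ be their entropy function. The map $(a_1,a_2)\mapsto(a_1+a_2,a_1-a_2)$ has a kernel of order two, so
$$H(T,S,M)=4,\qquad H(T,\hat S,\hat M\mid b)=5. \tag{1}$$

**Proposition 3.** *This system is fully pseudo-abelian. It is characterized by subgroups of a group of order 1024 that generate a lattice of pairwise permutable subgroups.*

**Proof:** For bits $x,y$, identify $x+2y$ with $x+y\varepsilon$ in $\Lambda=\mathbb F_2[\varepsilon]/(\varepsilon^2)$. Consider two families of variables:

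- $\mathcal L$ consists of the cosets of $(t,b_1,b_2)$ modulo $\Lambda$-submodules of $\Lambda^3$.
- $\mathcal U$ consists of the pairs formed by $b$ and the coset of $(t,a_1,a_2)$ modulo a subgroup of $\mathbb Z_4^3$.

Each family is a lattice of commuting variables, and their union contains our system. Put $K=(b,t)$. The chain
$$b<(b,\ t\bmod 2)<K$$
is both the part of $\mathcal L$ above $b$ and the part of $\mathcal U$ below $K$.

Let $X\in\mathcal L$ and $Y\in\mathcal U$. Then $X\vee Y=(X\vee b)\vee Y\in\mathcal U$. Also, $Y_0=Y*K$ belongs to $\mathcal L$. Since $X\le K$, and $K$ is independent of $Y$ given $Y_0$,
$$I(X;Y)=I(X;Y_0)=H(X*Y_0).$$
Thus $X$ and $Y$ commute, with $X*Y=X*Y_0\in\mathcal L$. So $\mathcal L\cup\mathcal U$ is a lattice of commuting variables.

Now let $\sigma(t,b,a)=(t+1,(1+\varepsilon)b,a)$, where $a=(a_1,a_2)$. This permutation has order four and normalizes the translations of $a\in\mathbb Z_4^2$ and $b\in\Lambda^2$. Together they generate a group of order $4\cdot16\cdot16$ acting regularly on the sample space.

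The group preserves every partition in $\mathcal U$. It also preserves those in $\mathcal L$, because $t+1=(1+\varepsilon)t\oplus1$. Invariant partitions of a regular action are coset partitions, and commuting coset variables come from permutable subgroups. ∎

### B. An obstruction by extension

**Theorem 1.** *No adhesive extension of $\mathbf g_0$ over $T$ belongs to $\mathrm{PA}_{26}$.*

**Proof:** Suppose $\mathbf h$ is one. Mark the copies with primes and identify $T'$ with $T$. We use the language of random variables for polymatroids.

For $i=1,2$, consider the two disjoint pairs
$$(\hat B_i,B_i')\quad\text{and}\quad(\hat C_i,C_i'). \tag{2}$$
We can extend $\mathbf h$ by elements $E_1,E_2$ so that $E_i$ is determined by each pair in (2) and has rank equal to their mutual information. For pseudo-abelian systems this holds by definition. It passes to $\mathrm{PA}_{26}$ by linearity and compactness.

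Let $\mathbf f=\mathbf h(\,\cdot\mid B_1,B_2)$. Let $U$ consist of $T$ and the six original hatted variables, and let $V=\{T,B_1',B_2',C_1',C_2',S',M'\}$.

The set $V$ is independent of the original system given $T$, and $T$ is independent of $b$. Hence $\mathbf f=\mathbf h$ on $V$, and
$$\mathbf f(U)=\mathbf f(V)=6,\qquad \mathbf f(U\cup V)=10 .$$
From now on, ranks refer to $\mathbf f$. The five elements $T,\hat B_1,\hat B_2,B_1',B_2'$ have rank 2 and determine $U\cup V$, so they are independent.

Any three of the four elements in (2) determine $T,\hat B_i,B_i'$. Thus any three are independent, and the two pairs have mutual information $4+4-6=2$. Under $\mathbf h$, both pairs determine $b$, so $\mathbf h(E_i)=2+\mathbf h(b)$. This gives $\mathbf f(E_i)\ge2$. Equality holds because both pairs determine $E_i$.

Each element in (2) is independent of the other pair, and hence of $E_i$. Together with $E_i$ it therefore has rank 4 and determines its own pair. Put $E=(E_1,E_2)$. We have shown that
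$$\hat B_i\equiv B_i',\qquad \hat C_i\equiv C_i'\qquad\text{given }E, \tag{3}$$
where $\equiv$ denotes mutual determination.

It follows that $E\cup U$ and $E\cup V$ both have rank 10. Since $\mathbf f(E)\le4$, the element $E$ is independent of $U$, and also of $V$. Conditioning on $E$ therefore changes no rank inside $U$ or inside $V$.

Now condition on $E$. By (3), both $\hat S$ and $S'$ are determined by each of $(C_1',B_2')$ and $(C_2',B_1')$. These pairs have mutual information 2, and $\hat S,S'$ each have rank 2. Hence $\hat S\equiv S'$. The pairs $(B_1',B_2')$ and $(C_1',C_2')$ give $\hat M\equiv M'$ in the same way. By (1),
$$5=\mathbf f(T,\hat S,\hat M\mid E)=\mathbf f(T,S',M'\mid E)=4,$$
a contradiction. ∎

**Corollary 1.** *There is a linear inequality in thirteen variables that holds for all stable systems, in particular for normal subgroups of every finite group, but fails in a lattice of pairwise permutable subgroups.*

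**Proof:** By Theorem 1 and Proposition 2, $\mathbf g_0$ is outside the closed convex cone $\mathrm{St}_{13}$. Take a separating hyperplane and apply Proposition 3. ∎

## IV. CLASSES CLOSED UNDER ADHESIVE EXTENSION

**Definition 5.** *A class $\mathcal C$ of systems is adhesive if it contains all descendants of its members and some member is nonconstant. Let $\mathcal K_n(\mathcal C)$ be the closed convex cone generated by all $\mathbf g$ and $\triangle\mathbf g$, where $\mathbf g$ is the entropy function of $n$ blocks, possibly overlapping, of a member.*

For example, the descendants of one nonconstant system form an adhesive class. The *coverage cone* $\mathrm{Cov}_n$ is generated by the functions $\mathbf c_\beta$, where $\mathbf c_\beta(\alpha)$ is $1$ if $\alpha$ meets $\beta$ and $0$ otherwise. Placing one nonconstant variable at every position of $\beta$, and empty blocks elsewhere, gives a positive multiple of $\mathbf c_\beta$. Thus
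$$\mathrm{Cov}_n\subseteq\mathcal K_n(\mathcal C)\subseteq\overline\Gamma_n^* .$$

**Theorem 2** (Trichotomy). *For an adhesive class $\mathcal C$, exactly one of the following holds.*

1) *All members are pseudo-abelian and have distributive lattices. Then $\mathcal K_n(\mathcal C)=\mathrm{Cov}_n$ for all $n$.*
2) *All members are pseudo-abelian, and some lattice is not distributive. Then there is a prime $p$ with $\mathrm{Lin}^p_n\subseteq\mathcal K_n(\mathcal C)\subseteq\mathrm{St}_n$ for all $n$. Both inclusions are equalities for $n\le5$.*
3) *Some member is not pseudo-abelian. Then $\mathcal K_n(\mathcal C)=\overline\Gamma_n^*$ for all $n$.*

The proof occupies the next three subsections. We abbreviate $\mathcal K_n(\mathcal C)$ to $\mathcal K_n$.

### A. Entropies of observable functions

**Lemma 2.** *If $Z_1,\dots,Z_n,W$ are observable functions of a member $Y$, then $\mathbf g(\alpha)=H(Z_\alpha\mid W)$ belongs to $\mathcal K_n$.*

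**Proof:** First suppose they are blocks. Take $k$ samples of $(Z_1,\dots,Z_n)$ given $W$, and group the samples of each $Z_i$ into one block. The resulting entropies differ from $k\mathbf g$ by at most $H(W)$. Divide by $k$ and let $k\to\infty$.

In general, let $R_i$ consist of $k$ witnesses for $Z_i$, and $R_0$ of $k$ witnesses for $W$, all independent given $Y$. By the first case, $\mathcal K_n$ contains the function
$$H(R_\alpha\mid R_0)=I(R_\alpha,R_0;Z_\alpha,W)-I(R_0;W)+\sum_{i\in\alpha}H(R_i\mid Y).$$
As $k\to\infty$, the witnesses identify their variables with vanishing error probability. Hence the difference of mutual informations tends to $\mathbf g(\alpha)$. The last sum is annihilated by $\triangle$, so $\triangle\mathbf g\in\mathcal K_n$. Finally, $\mathbf g-\triangle\mathbf g\in\mathrm{Cov}_n$. ∎

### B. Blocks that do not commute

The idea is to build a channel that errs rarely, and to use the position of a single error as a sample space.

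**Proposition 4.** *If two blocks $A,B$ of a member do not commute, then $\mathcal K_n=\overline\Gamma_n^*$.*

**Proof:** Let $\Theta=\theta(A)$ be the random distribution $P(B\in\cdot\mid A)$. Two of its values have overlapping supports, since otherwise $\Theta\le B$ and the blocks would commute.

Take $k$ samples of $B$ given $A$, and then a sample $A'$ of $A$ given these $k$ samples. Put $\Theta'=\theta(A')$ and
$$P(x,y)=\Pr(\Theta'=y\mid\Theta=x),\qquad \delta=\Pr(\Theta'\ne\Theta).$$
The overlap gives $\delta>0$. An estimate of $\Theta$ from the $k$ samples has the same error probability for $\Theta'$, so $\delta\to0$ as $k\to\infty$. Hence $P$ differs from the identity matrix by $O(\delta)$. The pair $(\Theta,\Theta')$ is exchangeable, so $P(x,y)>0$ implies $P(y,x)>0$.

By density, it suffices to obtain the entropy function of $U_i=\varphi_i(J)$, $i\in\mathsf N$, where $J$ is uniform on $[m]=\{1,\dots,m\}$. Fix $m$ and the maps $\varphi_i$.

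Take samples $A_1,\dots,A_m$ of $A'$ given $A$, and put $\Theta_j=\theta(A_j)$. For nonempty $S\subseteq[m]$, let $\Pi_S$ be the posterior distribution of $A$ given $(A_j)_{j\in S}$. It is observable. Since
$$\Pr(A'=a'\mid A=a)=P(\theta(a),\theta(a'))\,\Pr(A=a'\mid\Theta=\theta(a')),$$
knowing $\Pi_S$ is the same as knowing the vector $\prod_{j\in S}P(\cdot,\Theta_j)$ up to a scalar.

Fix $x$ and $s\ge1$. For large $k$, the vectors
$$P(\cdot,x)^{s-1}P(\cdot,y),\qquad\text{where } P(x,y)>0, \tag{4}$$
are pairwise nonproportional. Indeed, take two such values $y\ne z$ and compare coordinates $y$ and $z$. Since $P(y,x)$ and $P(z,x)$ are positive, proportionality would give $P(y,y)P(z,z)=P(y,z)P(z,y)$. This is impossible when $P$ is near the identity.

Let $Z_i$ be the tuple of the $\Pi_S$, with $S$ ranging over the fibres of $\varphi_i$. Let $W=(A,\Pi_{[m]})$. If $\nu$ counts the indices $j$ with $\Theta_j\ne\Theta$, then
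$$\Pr(\nu=1)=m\delta+O(\delta^2),\qquad \Pr(\nu\ge2)=O(\delta^2).$$

On the event $\nu\le1$, (4) shows that $W$ reveals exactly $A$, $\nu$, and the erroneous value if there is one. If $\nu=0$, it determines every $Z_i$. If $\nu=1$, the position $J$ of the error is uniform given $W$, and by (4) the variable $Z_i$ reveals exactly $\varphi_i(J)$.

The indicator of $\nu\ge2$ has entropy $o(\delta)$, and the number of values of $Z_{\mathsf N}$ is bounded independently of $k$. Therefore
$$H(Z_\alpha\mid W)=m\delta\,H(U_\alpha)+o(\delta).$$
Apply Lemma 2, divide by $m\delta$, and let $k\to\infty$. ∎

### C. Recovering abelian groups

The next lemma rests on the classical closure conditions for Latin squares. Gumm [16] used the same geometry for algebras with permuting congruences.

**Lemma 3.** *Let $(A,B,C)$ be stable. Suppose that any two of these variables determine the third and have the same common part $D$. Given $D=d$, their values can be labelled by an abelian group $G_d$ so that $A,B$ are independent and uniform and $C=A+B$.*

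**Proof:** Condition on $D=d$. The variables are then pairwise independent. For a triple $(a,b,c)$ in the support, $p(a)p(b)=p(a,b,c)=p(a)p(c)$. Every pair $(b,c)$ occurs, so $B$ and $C$ are uniform on sets of equal size. By symmetry, the same holds for $A$. The support is thus a Latin square. Label it so that $C=AB$ for a multiplication with identity $1$.

Extend over $A$ to obtain $B_1,B_2$ and $C_i=AB_i$. Given $D=d$, the variables $A,B_1,B_2$ are independent and uniform. Each variable determines $D$, so (F2) applies within this event.

For the blocks $(B_1,B_2)$ and $(C_1,C_2)$, the values $A=y,1,x$ produce
$$((1,z),(y,yz)),\qquad((y,yz),(y,yz)),\qquad((y,yz),(xy,x(yz))).$$
By (F2), $((1,z),(xy,x(yz)))$ occurs. This requires $A=xy$, so $(xy)z=x(yz)$. The multiplication therefore defines a group.

The blocks $(B_1,C_2)$ and $(B_2,C_1)$ take values $(p_1,p_2)$ and $(q_1,q_2)$ together exactly when $q_2=p_2q_1^{-1}p_1$. So
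$$((y^{-1},y),(1,1)),\qquad((1,1),(1,1)),\qquad((1,1),(x^{-1},x))$$
all occur. Now (F2) gives $x=yxy^{-1}$. ∎

**Proposition 5.** *If a stable member has a nondistributive lattice, there is a prime $p$ with $\mathrm{Lin}^p_n\subseteq\mathcal K_n$ for all $n$.*

**Proof:** Entropy is a strictly increasing valuation on the lattice, which is therefore modular. Being nondistributive, the lattice contains a diamond. This gives $A,B,C$ as in Lemma 3 with $A\ne D$. Choose a prime $p$ dividing some $|G_d|$.

Let $V_1,\dots,V_n$ be subspaces of a finite $\mathbb F_p$-space $V$. Take samples $(B_j,C_j)$ of $(B,C)$ given $A$, indexed by $j\in V\times\{1,2,3\}$. For a set $S$ of indices, put
$$Y_S=\Big(D,\ A+\sum_{j\in S}B_j\Big).$$
Then $Y_\emptyset=A$ and $Y_{\{j\}}=C_j$. For distinct $i,j\in S$, the variables $Y_S,B_i,B_j$ are independent given $D$. Hence (F1) gives
$$Y_S=(Y_{S\setminus i}\vee B_i)*(Y_{S\setminus j}\vee B_j).$$
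By induction and Lemma 1, all $B_j$ and $Y_S$ are visible functions of a member of $\mathcal C$.

Let $W$ consist of $A$, the three variables $B_{(0,r)}$, and all $Y_S$ with $S=\{(u,1),(v,2),(w,3)\}$ and $u+v+w=0$. Given $W$, the family $(B_j)$ is uniform on a coset of the group of triples of maps $f_r:V\to G_d$ satisfying
$$f_r(0)=0,\qquad f_1(u)+f_2(v)+f_3(-u-v)=0 .$$
Setting $u=0$ or $v=0$ shows that these are exactly the triples $f_1=f_2=f_3\in\mathrm{Hom}(V,G_d)$.

Put $Z_i=(B_{(v,1)})_{v\in V_i}$. Every homomorphism on a subspace extends to $V$, so
$$H(Z_\alpha\mid W)=\dim\Big(\sum_{i\in\alpha}V_i\Big)\cdot\sum_d\Pr(D=d)\log\big|\{x\in G_d:px=0\}\big| .$$
The second factor is positive, and Lemma 2 completes the proof. ∎

**Proof of Theorem 2:** Suppose two blocks of some member do not commute. Extending over the whole system duplicates every variable, so we may take the blocks disjoint. Some member is then not pseudo-abelian, and Proposition 4 gives case 3.

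Otherwise all members are stable. By Proposition 2, they are fully pseudo-abelian and $\mathcal K_n\subseteq\mathrm{St}_n$.

Suppose all their lattices are distributive. In each lattice, $H(Z)=\sum_{J\le Z}w_J$. Here $J$ ranges over the join-irreducible elements, and $w_J\ge0$ is the entropy of $J$ given its unique lower cover. Moreover, $J\le Z_\alpha$ exactly when $J\le Z_i$ for some $i\in\alpha$. All entropy functions of blocks therefore lie in $\mathrm{Cov}_n$, which $\triangle$ preserves. This is case 1.

In the remaining case, Proposition 5 gives the lower bound in case 2. Dougherty, Freiling and Zeger [5, Secs. 2 and 4] list inequalities in five variables that follow from the Shannon inequalities and the existence of common informations. They show that every extreme ray of the resulting cone is representable, up to scale, over every field. Hence $\mathrm{St}_n=\mathrm{Lin}^p_n$ for $n\le5$ and every $p$. ∎

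**Remark:** Both bounds in case 2 are attained, by the classes of all $\mathbb F_p$-linear systems and of all stable systems. For $n=4,5$ the three cones are distinct. Indeed, two independent uniform bits and their sum lie outside the coverage cone, and Ingleton's inequality separates the other two.

### D. Consequences

Chan proved that pseudo-abelian variables satisfy Ingleton's inequality. For adhesive classes there is a strong converse.

**Corollary 2.** *For an adhesive class, the following are equivalent.*

1) *Every member is pseudo-abelian.*
2) *Any four blocks of any member satisfy Ingleton's inequality.*
3) *Some balanced linear inequality that is false in general holds for all blocks of all members.*

**Proof:** Statement 1 implies 2 by Theorem 2 with $n=4$, and 2 implies 3. An inequality as in 3 holds on $\mathcal K_n$, which excludes case 3 of the theorem. ∎

**Example 1.** *The row, column and symbol of a uniform cell of a Latin square are always fully pseudo-abelian. By Lemma 3 and Proposition 1, they are stable exactly when the square is a relabelled table of an abelian group. The tables of $\mathbb Z_6$ and $S_3$ have the same entropy function. Yet the descendants of the first satisfy Ingleton's inequality, while those of the second give $\mathcal K_n=\overline\Gamma_n^*$.*

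Instability can take arbitrarily many extensions to appear.

**Theorem 3.** *For every $k\ge0$ there is an unstable system of $k+3$ variables in which any two blocks commute after any sequence of at most $k$ adhesive extensions.*

The proof is in the appendix.

## V. CONCLUSION

Among finite random variables, the stable systems form the largest adhesive class that does not generate every entropy function up to private parts. Their cone contains that of normal subgroups and equals the linear cone for at most five variables. At thirteen variables it misses the entropy function of a lattice of permutable subgroups.

Two questions remain open here: whether $\mathrm{St}_n=\mathrm{Nor}_n$ for all $n$, and whether stability of a rational distribution is decidable.

## APPENDIX: PROOF OF THEOREM 3

Let $m=k+3$. We use a multipartite version of the Popescu–Rohrlich correlation. Choose bits $s_1,\dots,s_m,z_1,\dots,z_m$ uniformly subject to
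$$z_1+\dots+z_m=s_1\cdots s_m\pmod 2, \tag{5}$$
and put $X_i=(z_i,(s_j)_{j\ne i})$.

After $r$ extensions there are $2^r$ copies of this system, which we call *simplices*. Copies of $s_j$ are *vertices* of colour $j$, and copies of $X_i$ are *facets* of type $i$. Extending over a set $F$ of facets identifies the two versions of these facets and of their vertex set $V(F)$.

For a set $\Gamma$ of simplices, let $\partial\Gamma$ consist of the facets lying in an odd number of them. Summing (5) over $\Gamma$ gives an equation $E_\Gamma$. Its left side is the sum of the $z$-bits of $\partial\Gamma$, and its right side is a polynomial $f_\Gamma$ in the vertices.

*Counting claim.* If a monomial of $f_\Gamma$ contains a vertex set $\tau$ lying in no facet of $\partial\Gamma$, then $|\Gamma|\ge2^{m-|\tau|}$.

To see this, take any monomial $\mu\supseteq\tau$ of $f_\Gamma$ and a colour $i$ absent from $\tau$. Group the simplices of $\Gamma$ that agree with $\mu$ outside colour $i$ by their facet of type $i$. These facets contain $\tau$, so every group has even size. Since $\mu$ occurs an odd number of times, another monomial of $f_\Gamma$ differs from it only in colour $i$. A nonempty set of words in which every word has a neighbour in each of $d$ coordinates has at least $2^d$ elements, by induction on $d$. This proves the claim.

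*The distribution.* For $r\le m-2$, the descendant is uniform on the solutions of its copies of (5). Moreover, a block $F$ is uniform on the solutions of the equations $E_\Gamma$ with $\partial\Gamma\subseteq F$.

Assume the first statement for a given $r$. By the claim with $|\tau|=1$, these equations involve only vertices in $V(F)$. Fix a value of the block and any values of the other vertices. The linear system for the remaining $z$-bits is solvable exactly when these equations hold, and its number of solutions is then constant. This proves the second statement. It also shows that the extension over $F$ is uniform on the solutions of the doubled system, which completes the induction.

*At most $k$ extensions.* Let $F,F'$ be blocks and $\partial\Gamma\subseteq F\cup F'$. Every monomial of $f_\Gamma$ lies in $V(F)$ or in $V(F')$. Otherwise it contains vertices $v\notin V(F)$ and $w\notin V(F')$, and the claim with $\tau=\{v,w\}$ gives $|\Gamma|\ge2^{m-2}>2^k$.

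Each equation therefore separates into a function of one block and a function of the other. So does agreement on shared coordinates. The joint law is thus uniform on a set $\{(x,y):\phi(x)=\psi(y)\}$, and the blocks commute by (F1).

*Instability.* For $j=1,\dots,m-2$ in turn, extend over all facets of type $j$. The simplices are then indexed by $\{0,1\}^{m-2}$, with neighbours in direction $j$ sharing a facet of type $j$.

Let $F$ and $F'$ consist of all facets of types $m-1$ and $m$, respectively. Since the cube is connected, the only nonempty $\Gamma$ with $\partial\Gamma\subseteq F\cup F'$ is the set of all simplices. Its equation is
$$\zeta+\zeta'=s_{m-1}s_m\prod_{j\le m-2}(s_j+s_j'),$$
where $\zeta,\zeta'$ are the sums of the $z$-bits of the two blocks.

Fix the shared vertices so that the product over $j$ is 1, and set all $z$-bits of both blocks to zero. Only $F$ contains $s_m$, and only $F'$ contains $s_{m-1}$. These two bits can take the values $10$, $00$ and $01$, but not $11$. By (F2), the blocks do not commute. ∎
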